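# Tangent-Plane Error Bounds for Temporal-Difference Learning with Arbitrary Smooth Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give temporal-difference (TD) algorithms that extend the error bounds of linear TD learning to smooth nonlinear approximators. The gradient-TD methods of Maei et al. (2009) are stable with such approximators, but they can stop at poor local optima. Our algorithms compete with the best function in the tangent plane at the parameter they return. We assume independent one-step transitions, bounded rewards, and a bounded approximator with a bounded Lipschitz gradient on a compact convex parameter set. On the boundary of that set, only feasible tangent directions count. Under any sampling distribution, almost surely, the projected Bellman error of every limit point is at most the smallest Bellman error on its tangent plane. Under on-policy sampling, the limit points of a second version have value error at most $1/\sqrt{1-\gamma^2}$ times the distance from the true value function to that plane. No algorithm can improve the first constant, and no algorithm that sees states only through the approximator can improve the second. We also prove finite-time bounds, in terms of how well tangent functions with bounded weights approximate the true value function. The number of transitions needed is polynomial in the problem's bounds, the inverse accuracy and the inverse failure probability, and is independent of the number of states. With these quantities fixed, the running time is linear in the number of parameters.

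## 1 Introduction

We study the evaluation of a fixed policy from sampled transitions, when the value function is represented by a smooth nonlinear approximator such as a neural network. With linear approximators, TD learning (Sutton, 1988) has two guarantees. It can be made to converge, even off-policy (Sutton et al., 2009). The error of its limit is also bounded by a multiple of the smallest error that the features allow. On-policy, the multiple is $1/\sqrt{1-\gamma^2}$ (Tsitsiklis & Van Roy, 1997). Off-policy, it depends on the conditioning of the problem (Amortila et al., 2023).

Maei et al. (2009) extended the first guarantee to smooth nonlinear approximators. They projected the Bellman error onto the tangent space of the approximator and descended the resulting objective. Later work established rates of convergence to stationary points of that objective (e.g., Wang et al., 2021). Stationarity, however, gives no bound on the error.

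Existing counterparts of the second guarantee need extra structure. They assume a network that stays near its initialization (Cai et al., 2019), a reversible chain (Ollivier, 2018), or special geometry such as homogeneity (Brandfonbrener & Bruna, 2020). Fitted value iteration needs global regression and approximate closure under the Bellman operator (Munos & Szepesvári, 2008). D'Orazio et al. (2025) assume that the representable functions form a convex set.

The closest result we know is for Gauss-Newton TD (Ke et al., 2023). It covers general smooth approximators, but needs on-policy sampling and a uniformly nonsingular gradient covariance. Its error term is the worst fit, over all parameters, of the TD error by the tangent features. Agarwal et al. (2021) measure approximation error with tangent features in a related way for policy gradient methods.

In this paper we obtain the second guarantee for arbitrary smooth approximators, with the constants of the linear theory and in polynomial time. We assume independent transitions and boundedness on a compact convex parameter set. The feature space of the linear theory is replaced by the tangent plane *at the returned parameter*, and only the true value function has to be approximated there. The features may change arbitrarily during learning. For a network with a linear output layer, the bounds compete with the best admissible readout of the representation that was actually learned.

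Three ideas are involved. First, we replace the TD fixed-point equation, which may have no solution, by a weaker condition that implies the same error bounds. Second, we reach this condition by ordinary least squares, with the predictions of earlier iterates as control variates. Third, we show that a round in which the condition fails must reduce a bounded potential. The algorithm cannot observe this potential, but it limits the number of such rounds.

Section 2 fixes the setting and Section 3 recalls the linear bounds. Section 4 presents the algorithms and Section 5 analyzes them. Section 6 shows that two of the constants are optimal and separates our method from gradient TD.

## 2 Notation and Background

A fixed policy induces a transition kernel $P$ on a measurable state space $\mathcal S$, which may be infinite. Let $R$ be the expected reward and $\gamma\in(0,1)$ the discount factor. The Bellman operator is $TU=R+\gamma PU$, and the value function $V^\pi$ is its bounded fixed point.

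**Assumption A1.** The transitions $z=(s,r,s')$ are independent and identically distributed, with $s\sim d$, $s'\sim P(s,\cdot)$, and a bounded reward satisfying $\mathbb E[r\mid s]=R(s)$.

The distribution $d$ is arbitrary. Sampling is *on-policy* if $dP=d$.

**Assumption A2.** The parameter set $\Theta\subset\mathbb R^n$ is compact and convex. The values $V_\theta(s)$, the gradients $\nabla V_\theta(s)$, and the Lipschitz constants of $\theta\mapsto\nabla V_\theta(s)$ are bounded uniformly in $s$ and $\theta\in\Theta$.

When $\mathcal S$ is finite, every twice continuously differentiable approximator has these bounds. In statements about running time, we assume that $O(n)$ operations suffice to evaluate $V_\theta(s)$ and its gradient, and to minimize a linear function over $\Theta$.

We write $|\cdot|$ for the Euclidean norm, $\|U\|_D^2=\mathbb E[U(s)^2]$, and $\|U\|_\infty=\sup_s|U(s)|$. Let $\mathcal H$ be the Hilbert space of square-integrable functions of a transition, with $\langle x,y\rangle=\mathbb E[xy]$ and norm $\|\cdot\|$. Put
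$$\phi=\nabla V_\theta(s),\qquad \phi'=\nabla V_\theta(s'),\qquad \delta_U=r+\gamma U(s')-U(s),\qquad \delta_\theta=\delta_{V_\theta}.$$
Then $\mathbb E[\delta_U\mid s]=(TU-U)(s)$. Let $G=\sup_{\theta,s}|\nabla V_\theta(s)|$, and let $\sigma(\theta)$ be the smallest singular value of $A_\theta=\mathbb E[\phi(\phi-\gamma\phi')^\top]$.

For $\rho\ge1$ define
$$\mathcal P_\rho(\theta)=\{V_\theta+u^\top\nabla V_\theta:\ u\in\rho(\Theta-\theta)\},\qquad \mathcal P(\theta)=\bigcup_{\rho\ge1}\mathcal P_\rho(\theta).$$
These sets increase with $\rho$. At an interior point of $\Theta$, the set $\mathcal P(\theta)$ is the whole tangent plane. On the boundary it is the part reached along feasible directions.

## 3 Error bounds for TD algorithms

Suppose first that the approximator is linear, and let $V_{\rm TD}$ solve $\mathbb E[\delta_\theta\phi]=0$. Let $U$ be any representable function. Under on-policy sampling (Tsitsiklis & Van Roy, 1997),
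$$(1-\gamma^2)\,\|V_{\rm TD}-V^\pi\|_D^2\le\|U-V^\pi\|_D^2. \tag{1}$$
Under any sampling distribution with $\sigma>0$,
$$\|V_{\rm TD}-V^\pi\|_\infty\le\Big(1+\frac{(1+\gamma)G^2}{\sigma}\Big)\|U-V^\pi\|_\infty. \tag{2}$$
Amortila et al. (2023) give (2) with the normalization $G=1$, together with lower bounds of the same order.

For a nonlinear approximator, let $\Pi_\theta$ be the $\|\cdot\|_D$-projection onto the span of the components of $\nabla V_\theta$. Nonlinear GTD2 and TDC (Maei et al., 2009) follow the gradient of
$$J(\theta)=\|\Pi_\theta(TV_\theta-V_\theta)\|_D^2.$$
A zero of $J$ is a linear TD solution in its own tangent plane, so it inherits (1) and (2). However, $J$ need not have a zero, and gradient descent can miss a zero that exists (Section 6).

We make no nonsingularity assumption on $\mathbb E[\phi\phi^\top]$. Our finite-time bounds therefore use
$$J_\rho(\theta)=\max_{|w|\le\rho}\ \big\{2\,\mathbb E[\delta_\theta\,\phi^\top w]-\mathbb E[(\phi^\top w)^2]\big\}.$$
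This increases to $J(\theta)$, and equals it once the ball contains a least-squares weight vector $w$. We compare it with the approximation error
$$B_\rho(\theta)=\min_{U\in\mathcal P_\rho(\theta)}\|\delta_U-\delta_{V^\pi}\|^2.$$
With $\Delta=U-V^\pi$ we have $\delta_U-\delta_{V^\pi}=\gamma\Delta(s')-\Delta(s)$. Hence
$$B_\rho(\theta)\le(1+\gamma)^2\min_{U\in\mathcal P_\rho(\theta)}\|U-V^\pi\|_\infty^2.$$

## 4 Nonlinear Temporal-Difference Learning with Control Variates

Our two algorithms are versions of one procedure. Each version specifies a scalar prediction $f_\theta(z)$, two vectors $\psi_\theta(z),m_\theta(z)\in\mathbb R^n$, and an unknown target $f^\pi$.

| Version | $f_\theta$ | $\psi_\theta$ | $m_\theta$ | $f^\pi$ |
|---|---|---|---|---|
| General (any $d$) | $\delta_\theta$ | $\phi$ | $0$ | $\delta_{V^\pi}$ |
| On-policy ($dP=d$) | $V_\theta(s')$ | $\phi'-\gamma\phi$ | $r\phi$ | $V^\pi(s')$ |

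For $x\in\mathcal H$, define the *test* of $x$ at $\theta$, and the set of functions that pass every test:
$$h_\theta(x)=\mathbb E[\psi_\theta x-m_\theta],\qquad \mathcal N=\{x\in\mathcal H:\ h_\theta(x)=0\text{ for all }\theta\in\Theta\}.$$
In both versions $f^\pi\in\mathcal N$. In the general version this follows from the Bellman equation. In the on-policy version $s$ and $s'$ have the same law, so
$$\mathbb E[(\phi'-\gamma\phi)V^\pi(s')]=\mathbb E[\phi\,(V^\pi(s)-\gamma V^\pi(s'))]=\mathbb E[r\phi].$$
For every $f^*\in\mathcal N$ we have
$$h_\theta(x)=\mathbb E[\psi_\theta(x-f^*)]. \tag{3}$$

Fix a known $L\ge1$ that bounds the diameter of $\Theta$, the norm $\|f^\pi\|$, the pointwise values $|f_\theta|$, $|\nabla f_\theta|$, $|\psi_\theta|$, $|m_\theta|$, and the Lipschitz constant of $\theta\mapsto\nabla f_\theta(z)$. It can be taken polynomial in $1/(1-\gamma)$, the diameter of $\Theta$, and the bounds in A1 and A2.

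The following condition replaces the TD equation.

**Definition.** A function $y\in\mathcal H$ is an *$\eta$-witness* for $\theta\in\Theta$ and $f^*\in\mathcal N$ if
$$|h_\theta(f_\theta-y)|\le\eta, \tag{W1}$$
$$\langle y,\nabla f_\theta^\top(\vartheta-\theta)\rangle\ge-\eta\quad\text{for all }\vartheta\in\Theta, \tag{W2}$$
$$\langle y,f_\theta-f^*\rangle\ge\|y\|^2-\eta. \tag{W3}$$

The choice $y=0$, $\eta=0$ describes exactly the TD solutions. Allowing other witnesses costs nothing in the bounds (1) and (2).

**Theorem 1.** *Assume A1 and A2. Let $y$ be an $\eta$-witness for $\theta$ and $f^*$, let $\rho\ge1$, and let $U\in\mathcal P_\rho(\theta)$.*

*(a) In the general version,*
$$J_\rho(\theta)\le\|\delta_U-f^*\|^2+6\rho\eta.$$

*(b) In the general version, if $f^*=f^\pi$ and $\sigma=\sigma(\theta)>0$, then*
$$\|V_\theta-V^\pi\|_\infty\le\Big(1+\frac{(1+\gamma)G^2}{\sigma}\Big)\|U-V^\pi\|_\infty+\frac{2G^2\sqrt{\rho\eta}+G\eta}{\sigma}.$$

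*(c) In the on-policy version, if $f^*=f^\pi$, then*
$$(1-\gamma^2)\,\|V_\theta-V^\pi\|_D^2\le\|U-V^\pi\|_D^2+6\rho L\eta.$$

*Proof.* Write $U=V_\theta+u^\top\nabla V_\theta$ with $u\in\rho(\Theta-\theta)$. Put
$$e=f_\theta-f^*,\qquad t=\nabla f_\theta^\top u,\qquad \nu=e+t.$$
By (W2), $\langle y,t\rangle\ge-\rho\eta$. Together with (W3), this gives $\langle y,\nu\rangle\ge\|y\|^2-2\rho\eta$. Therefore
$$\|y\|^2+\|\nu-y\|^2=\|\nu\|^2+2\|y\|^2-2\langle y,\nu\rangle\le\|\nu\|^2+4\rho\eta. \tag{4}$$

(a) Here $\nu=\delta_U-f^*$. Let $g=\phi^\top w$ with $|w|\le\rho$. By (W1), $\langle g,\delta_\theta\rangle\le\langle g,y\rangle+\rho\eta$. Thus
$$2\langle g,\delta_\theta\rangle-\|g\|^2\le\|y\|^2+2\rho\eta.$$
Maximize over $w$ and apply (4).

(b) We have $-A_\theta u=\mathbb E[\phi t]=\mathbb E[\phi(\nu-y)]-\mathbb E[\phi(e-y)]$. The last term has norm at most $\eta$, by (3) and (W1). Hence (4) gives
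$$\sigma|u|\le G\|\nu-y\|+\eta\le G\|\nu\|+2G\sqrt{\rho\eta}+\eta.$$
Now use $\|\nu\|\le(1+\gamma)\|U-V^\pi\|_\infty$ and $\|V_\theta-U\|_\infty\le G|u|$.

(c) Here $\|e\|=\|V_\theta-V^\pi\|_D$ and $\|\nu\|=\|U-V^\pi\|_D$. Also $t=u^\top\phi'$ has the same norm as $t_0=u^\top\phi$. Since $|u|\le\rho L$, (3) and (W1) give $|\langle t-\gamma t_0,e-y\rangle|\le\rho L\eta$. It follows that
$$\langle t,e\rangle=\langle t,e-y\rangle+\langle t,y\rangle\ge-\gamma\|t\|\,\|e-y\|-2\rho L\eta.$$
Consequently
$$\|\nu\|^2\ge\|e\|^2-2\gamma\|t\|\,\|e-y\|+\|t\|^2-4\rho L\eta\ge\|e\|^2-\gamma^2\|e-y\|^2-4\rho L\eta.$$
Finally, (W3) gives $\|e-y\|^2\le\|e\|^2+2\eta$. $\square$

The difficulty lies in (W3), which involves the unknown target and cannot be checked. The algorithm enforces (W1) and (W2), and then stores its prediction for use in later rounds. We will show that this secures (W3) in all but a few rounds.

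In round $k$ the algorithm holds functions $x_0,\dots,x_{k-1}\in\mathcal H$, starting from $x_0=0$. For $a\in\mathbb R^{k-1}$ let
$$\xi_a=x_0+\sum_{j=1}^{k-1}a_j(x_j-x_0),\qquad F(\theta,a)=\|f_\theta-\xi_a\|^2+|a|^2. \tag{5}$$
Call a point $v$ of a convex set $Y$ *$\varepsilon$-stationary* for $F$ if $\nabla F(v)^\top(v'-v)\ge-\varepsilon$ for all $v'\in Y$.

**Algorithm TD-CV.** Set $b=2L$ and $l=0$. In round $k=1,2,\dots$:

1. *Fit.* Find a $k^{-2}$-stationary point $(\theta,a)$ of $F$ on $\Theta\times\{|a|\le b\}$.
2. *Test.* Increase $l$ by one. Compute an estimate $\hat h=(\hat h_j)_{j<k}$ of the stacked vector $h=(h_\theta(x_j))_{j<k}$, with tolerance $\tau=1/(8k^2l^2)$.
3. *Correct.* If $|\hat h|>k^{-2}$, set
$$x_j\leftarrow x_j-L^{-2}\psi_\theta^\top\hat h_j\quad(0\le j<k),\qquad b\leftarrow b+|\hat h|, \tag{6}$$
and return to step 1.
4. *Store.* Otherwise output $\theta_k=\theta$, store $x_k=f_{\theta_k}$, and end the round.

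A correction changes each $x_j(z)$ by at most $|\hat h|$. So at all times $|x_j(z)|\le b-L$ and $|f_\theta(z)-x_0(z)|\le b$.

In the general version $x_0$ stays zero, and the other $x_j$ are corrected TD errors of earlier networks. With $a=0$, step 1 is the single-sample residual gradient method of Baird (1995), which is biased by the variance of the TD error. The control variates $x_j$ serve to remove this variance. Step 3 is the least-mean-squares update used for the auxiliary weights of GTD2. It strips from each control variate the part that the current tangent features can predict.

Antos et al. (2008) also cancel the variance with an auxiliary function, though theirs models the conditional mean. Testing Bellman residuals against a family of functions is studied by Zanette and Wainwright (2022).

It remains to specify the estimates and the fit. Fix a failure probability $p\in(0,1)$. Suppose the $i$th estimate of the run concerns $\mathbb E[g(z)]$, where $|g(z)|\le\bar g$, and has tolerance $\tau$. We average $g$ over
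$$\big\lceil 8(\bar g/\tau)^2\ln(4i^2/p)\big\rceil$$
fresh transitions. The estimate is *accurate* if its error has norm at most $\tau$.

For the fit we use the Frank-Wolfe method (cf. Lacoste-Julien, 2016). Let $F\ge0$ and $\varepsilon\le1$. Let $\ell\ge1$ bound $F$, the diameter of $Y$, and the Lipschitz constant of $\nabla F$. At the point $v$, estimate $\nabla F(v)$ by $\hat g$ with tolerance $\varepsilon/(4\ell)$, and let $v'$ minimize $\hat g^\top v'$ over $Y$. Stop if $\hat g^\top(v-v')\le3\varepsilon/4$. Otherwise move to $v+\alpha(v'-v)$, with $\alpha=\varepsilon/(2\ell^3)$. The gradient of (5) is the expectation of a function of one transition, so neither a second sample from the same state nor a Hessian is needed.

**Lemma 1.** *Almost surely, only finitely many estimates are inaccurate. With probability at least $1-p$, none is. A Frank-Wolfe iteration with an accurate estimate either stops at an $\varepsilon$-stationary point or reduces $F$ by at least $\varepsilon^2/(8\ell^3)$.*

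*Proof.* By Pinelis (1994, Theorem 3.5), the mean of $N$ independent centered vectors of norm at most $c$ in a Hilbert space has norm exceeding $\tau$ with probability at most $2\exp(-N\tau^2/(2c^2))$. Take $c=2\bar g$. Given the past, the $i$th estimate is inaccurate with probability at most $p/(2i^2)$. The Borel-Cantelli lemma and the union bound give the first two claims.

An accurate gradient estimate changes each product $\nabla F(v)^\top(v''-v)$, $v''\in Y$, by at most $\varepsilon/4$. So a stopping point is $\varepsilon$-stationary. If the method does not stop, then $\nabla F(v)^\top(v'-v)\le-\varepsilon/2$, and $F$ falls by at least $\alpha\varepsilon/2-\ell^3\alpha^2/2=\varepsilon^2/(8\ell^3)$. $\square$

## 5 Convergence Analysis

Fix $f^*\in\mathcal N$. In round $k$, consider the two potentials
$$\Psi=\sum_{j<k}\|x_j-f^*\|^2,\qquad \Lambda=\min_{a\in\mathbb R^{k-1}}\big\{\|f^*-\xi_a\|^2+|a|^2\big\}.$$
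The first limits the number of corrections, and the second limits the violations of (W3). Such energy arguments are familiar from boosting and regularity lemmas (e.g., Trevisan et al., 2009). Here they can be combined because an exact correction never increases $\Lambda$.

We will use the representation
$$\xi_a=\sum_{j<k}\lambda_jx_j,\qquad \sum_j\lambda_j=1,\qquad |\lambda|\le1+2\sum_j|a_j|\le2\sqrt k\,(1+|a|), \tag{7}$$
where $\lambda=(1-\sum_ja_j,\ a)$.

**Lemma 2.** *Suppose the $l$th test is accurate and leads to a correction. Then $\Psi$ falls by at least $|\hat h|^2/(2L^2)$. For every $a$, the distance $\|\xi_a-f^*\|$ grows by at most $(1+|a|)/(4l^2)$.*

*Proof.* By (3) and $|\psi_\theta|\le L$, for all $x\in\mathcal H$ and $w\in\mathbb R^n$,
$$\|x-L^{-2}\psi_\theta^\top w-f^*\|^2\le\|x-f^*\|^2+L^{-2}\big(|w|^2-2w^\top h_\theta(x)\big). \tag{8}$$
Apply this to each pair $(x_j,\hat h_j)$ and sum. The change in $\Psi$ is at most $L^{-2}(-|\hat h|^2+2\tau|\hat h|)$. Since $\tau\le|\hat h|/8$, the first claim follows.

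The map $Sx=x-L^{-2}\psi_\theta^\top h_\theta(x)$ is affine, and (8) gives $\|Sx-f^*\|\le\|x-f^*\|$. By (7), the correction replaces $\xi_a$ by
$$S\xi_a-L^{-2}\psi_\theta^\top\sum_j\lambda_j\big(\hat h_j-h_\theta(x_j)\big).$$
The last term has norm at most $|\lambda|\tau\le(1+|a|)/(4l^2)$. $\square$

**Theorem 2** (Existence of witnesses). *Assume A1 and A2, and run either version of TD-CV, with $dP=d$ for the on-policy version.*

*(a) Almost surely, every round ends and the following holds for all $f^*\in\mathcal N$. There are numbers $\eta_k\ge0$ with $\sum_k\eta_k^2<\infty$ such that, for each $k$, there is an $\eta_k$-witness for $\theta_k$ and $f^*$.*

*(b) With probability at least $1-p$, one can take $\sum_k\eta_k^2\le2000L^4$ for $f^*=f^\pi$. On the same event, for every $K$, the first $K$ rounds use at most $\mathrm{poly}(K,L)\ln(2/p)$ transitions. Their memory and their time per transition are at most $n\cdot\mathrm{poly}(K,L)$.*

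*Proof.* Work on the event that only finitely many estimates are inaccurate. After the last of these, each further step within a fit reduces $F\ge0$ by a fixed amount. Each further correction in round $k$ reduces $\Psi\ge0$ by at least $k^{-4}/(2L^2)$. Hence every round ends.

Let $k_0$ be the first round from which all estimates are accurate. For $k<k_0$, the function $y=0$ is an $\eta_k$-witness for some finite $\eta_k$. From now on we consider rounds $k\ge k_0$.

*Step 1: corrections add little to $\Lambda$.* Let $C_0$ be the value of $1+\|x_0-f^*\|$ at the start of round $k_0$. Since $\sum_l1/(4l^2)<1$, Lemma 2 with $a=0$ shows that from then on
$$\sqrt\Lambda\le\|x_0-f^*\|\le C_0,\qquad \|f_\theta-x_0\|\le C_1:=L+\|f^*\|+C_0.$$
The minimizer in the definition of $\Lambda$ has $|a|\le\sqrt\Lambda\le C_0$. Applying Lemma 2 to it, a correction after the $l$th test raises $\sqrt\Lambda$ by at most $(1+C_0)/(4l^2)$. It therefore raises $\Lambda$ by at most $C_0^2/l^2$. All corrections together raise $\Lambda$ by at most $2C_0^2$.

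*Step 2: conditions (W1) and (W2).* Let $(\theta_k,a)$ be the last fit of round $k$, and put $q=f_{\theta_k}-x_0$. Let $a^*$ minimize $F(\theta_k,\cdot)$ over $\mathbb R^{k-1}$, and define
$$y_k=f_{\theta_k}-\xi_{a^*}.$$
We have $|a^*|^2\le F(\theta_k,0)=\|q\|^2$, so $|a^*|\le\min(b,C_1)$.

The last test was passed, so $|h|\le2k^{-2}$. Since $h_{\theta_k}$ is affine, (7) gives
$$|h_{\theta_k}(f_{\theta_k}-y_k)|=|h_{\theta_k}(\xi_{a^*})|\le2\sqrt k\,(1+C_1)\cdot2k^{-2}\le4(1+C_1)/k.$$

The function $F(\theta_k,\cdot)$ is a convex quadratic, and $a^*$ is feasible for the fit. Stationarity in $a$ therefore gives
$$\|\xi_a-\xi_{a^*}\|^2+|a-a^*|^2=F(\theta_k,a)-F(\theta_k,a^*)\le k^{-2}.$$
For $\vartheta\in\Theta$ put $t=\nabla f_{\theta_k}^\top(\vartheta-\theta_k)$, so that $\|t\|\le L^2$. Stationarity in $\theta$ gives $2\langle f_{\theta_k}-\xi_a,t\rangle\ge-k^{-2}$. Replacing $\xi_a$ by $\xi_{a^*}$, we obtain
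$$\langle y_k,t\rangle\ge-\tfrac12k^{-2}-L^2/k\ge-2L^2/k.$$

*Step 3: condition (W3).* Define $X:\mathbb R^{k-1}\to\mathcal H$ by $Xa=\xi_a-x_0$. Let $M=(I+XX^*)^{-1}$ and $q^*=f^*-x_0$. The formulas of ridge regression give
$$y_k=Mq,\qquad \Lambda=\langle q^*,Mq^*\rangle.$$
Put $\zeta_k=\langle q^*,Mq\rangle$. The operator $M$ is self-adjoint with $0\preceq M\preceq I$, so $M^2\preceq M$. Hence
$$\langle y_k,f_{\theta_k}-f^*\rangle=\langle Mq,q\rangle-\zeta_k\ge\|y_k\|^2-|\zeta_k|.$$

Storing $x_k=f_{\theta_k}$ appends the column $q$ to $X$, which adds $q\otimes q$ to $M^{-1}$. By the Sherman-Morrison formula, this reduces $\Lambda$ by exactly
$$\frac{\zeta_k^2}{1+\langle q,Mq\rangle}\ \ge\ \frac{\zeta_k^2}{1+C_1^2}.$$
The potential $\Lambda$ starts at most at $C_0^2$, gains at most $2C_0^2$, and stays nonnegative. Therefore
$$\sum_{k\ge k_0}\zeta_k^2\le3C_0^2(1+C_1^2).$$
So $y_k$ is a witness with
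$$\eta_k=|\zeta_k|+\max\{4(1+C_1),\,2L^2\}/k,$$
and this sequence is square-summable. This proves (a).

*Step 4: constants and cost.* Suppose all estimates are accurate, and take $f^*=f^\pi$. Then $k_0=1$, $C_0\le2L$ and $C_1\le4L$. Thus $\sum_k\zeta_k^2\le204L^4$ and $\eta_k\le|\zeta_k|+20L^2/k$, which gives $\sum_k\eta_k^2\le2000L^4$.

The potential $\Psi$ starts at most at $L^2$, and each stored function adds at most $4L^2$. By Lemma 2, the corrections of the first $K$ rounds satisfy $\sum|\hat h|^2\le8L^4K$. Each has $|\hat h|>K^{-2}$. So there are at most $8L^4K^5$ of them, and throughout these rounds $b\le10L^4K^3$ and $l\le9L^4K^5$.

The constant $\ell$ for (5), and the pointwise bounds on all functions being averaged, can be taken polynomial in $K$, $L$ and $b$. By Lemma 1, a fit makes at most $8\ell^4K^4$ moves. Hence the number of estimates and their inverse tolerances are polynomial in $K$ and $L$. This bounds the number of transitions.

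By (6), the stored functions are determined by $\theta_1,\dots,\theta_K$ and by at most $K+1$ vectors in $\mathbb R^n$ per correction. Evaluating all of them on a transition takes $n\cdot\mathrm{poly}(K,L)$ operations. Each transition is used once and then discarded. $\square$

Combining Theorems 1 and 2 gives our main results.

**Theorem 3** (Finite-time error bounds). *Assume A1 and A2. Let $\varepsilon,p\in(0,1)$ and $\rho\ge1$. Put $\eta=\varepsilon/(6\rho L)$ and $K=\lceil2000L^4/(p\eta^2)\rceil$. Run TD-CV for $K$ rounds and return one of its outputs $\theta$ uniformly at random. With probability at least $1-2p$, the run uses $\mathrm{poly}(L,\rho,1/\varepsilon,1/p)$ transitions and $n\cdot\mathrm{poly}(L,\rho,1/\varepsilon,1/p)$ operations, and the following hold.*

*(a) In the general version, under any sampling distribution,*
$$J_\rho(\theta)\le B_\rho(\theta)+\varepsilon.$$

*(b) In the general version, if $\sigma(\theta)>0$,*
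$$\|V_\theta-V^\pi\|_\infty\le\Big(1+\frac{(1+\gamma)G^2}{\sigma(\theta)}\Big)\min_{U\in\mathcal P_\rho(\theta)}\|U-V^\pi\|_\infty+\frac{G^2\sqrt\varepsilon+\varepsilon}{\sigma(\theta)}.$$

*(c) In the on-policy version, with $dP=d$,*
$$(1-\gamma^2)\,\|V_\theta-V^\pi\|_D^2\le\min_{U\in\mathcal P_\rho(\theta)}\|U-V^\pi\|_D^2+\varepsilon.$$

*Proof.* On the event of Theorem 2(b), at most $2000L^4/\eta^2\le pK$ rounds have $\eta_k>\eta$. So with probability at least $1-2p$, that event holds and there is an $\eta$-witness for the returned parameter and $f^\pi$. Apply Theorem 1, using $G\le L$ in part (b). $\square$

In the limit, the approximation error in (a) can be replaced by the true Bellman error. By Jensen's inequality, this is never larger.

**Theorem 4** (Limit points). *Assume A1 and A2. Almost surely, every limit point $\theta$ of $(\theta_k)$ satisfies the following. In the general version, under any sampling distribution,*
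$$J(\theta)\le\inf_{U\in\mathcal P(\theta)}\|TU-U\|_D^2. \tag{9}$$
*In the on-policy version, with $dP=d$,*
$$\|V_\theta-V^\pi\|_D\le\frac1{\sqrt{1-\gamma^2}}\inf_{U\in\mathcal P(\theta)}\|U-V^\pi\|_D. \tag{10}$$

*Proof.* Work on the event of Theorem 2(a), and let $\theta_k\to\theta$ along a subsequence. Take $U=V_\theta+\rho(\vartheta-\theta)^\top\nabla V_\theta$ with $\vartheta\in\Theta$ and $\rho\ge1$. Put
$$U_k=V_{\theta_k}+\rho(\vartheta-\theta_k)^\top\nabla V_{\theta_k}\in\mathcal P_\rho(\theta_k).$$
By A2, $U_k\to U$ and $V_{\theta_k}\to V_\theta$ uniformly along the subsequence. Since $\eta_k\to0$, Theorem 1(c) gives (10).

For (9), choose $f^*=\delta_U-\mathbb E[\delta_U\mid s]$. This function is orthogonal to every function of $s$, so it lies in $\mathcal N$. The choice is allowed because Theorem 2(a) holds for all of $\mathcal N$ on one event. For each $\rho'\ge\rho$, Theorem 1(a) gives
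$$J_{\rho'}(\theta_k)\le\|\delta_{U_k}-f^*\|^2+6\rho'\eta_k,$$
where again $\eta_k\to0$. The function $J_{\rho'}$ is continuous, so $J_{\rho'}(\theta)\le\|\delta_U-f^*\|^2=\|TU-U\|_D^2$. Let $\rho'\to\infty$. $\square$

Theorem 4 yields a criterion for global convergence. Suppose that whenever $\|V_\theta-V^\pi\|_D>0$, some function in $\mathcal P(\theta)$ removes more than a fraction $\gamma^2$ of the squared error. Then (10) and compactness show that the on-policy version has $\|V_{\theta_k}-V^\pi\|_D\to0$ almost surely.

The memory of TD-CV grows with the number of rounds. With a constant number of weight vectors, Theorem 3(a) can still be obtained on average over the iterates.

Fix $\rho\ge1$ and $\theta_1\in\Theta$. In round $k$, let $w_k$ be a $(1/k)$-stationary point of $\|\delta_{\theta_k}-w^\top\nabla V_{\theta_k}(s)\|^2$ over $|w|\le\rho$, and put $g_k=w_k^\top\nabla V_{\theta_k}(s)$. Then let $\theta_{k+1}$ be a $(1/k)$-stationary point of $\|\delta_\theta-\delta_{\theta_k}+g_k\|^2$ over $\Theta$. Both fits use the method of Lemma 1, with $O(n)$ memory and $O(n)$ time per transition.

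**Proposition 1.** *Under A1 and A2, with probability at least $1-p$, these iterates satisfy, for every $K$,*
$$\frac1K\sum_{k=1}^KJ_\rho(\theta_k)\le\frac1K\sum_{k=1}^KB_\rho(\theta_k)+\frac{4L^2+2\rho(1+\ln K)}K.$$

*Proof.* Suppose all estimates are accurate. Put $e_k=\delta_{\theta_k}-\delta_{V^\pi}$ and $v=e_k-g_k$. The first fit is convex, and $g_k$ is orthogonal to $\delta_{V^\pi}$. Hence
$$\|v\|^2\le\|e_k\|^2-J_\rho(\theta_k)+1/k.$$
Let $U$ attain $B_\rho(\theta_{k+1})$, and put $\nu=\delta_U-\delta_{V^\pi}$. Stationarity of the second fit gives
$$-\rho/k\le2\langle e_{k+1}-v,\nu-e_{k+1}\rangle=\|\nu\|^2+\|v\|^2-\|e_{k+1}\|^2-\|\nu+v-e_{k+1}\|^2.$$
Therefore
$$J_\rho(\theta_k)\le B_\rho(\theta_{k+1})+\|e_k\|^2-\|e_{k+1}\|^2+2\rho/k.$$
Sum over $k$, and use $\|e_1\|\le2L$ and $B_\rho(\theta_{K+1})\le\|e_{K+1}\|^2$. $\square$

This is weaker than Theorem 3, because a few iterates with poor tangent planes can dominate the right side.

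## 6 Examples

The first two examples use four states, with transitions $1\to3\to3$ and $2\to4\to4$ and zero rewards, so that $V^\pi=0$. Let $d$ be uniform on $\{1,2\}$. Given smooth curves $v(\theta),c(\theta)\in\mathbb R^2$ with $v'\ne0$, set
$$(V_\theta(1),V_\theta(2))=v,\qquad (V_\theta(3),V_\theta(4))=(v+c)/\gamma.$$
The TD errors at states 1 and 2 are the coordinates of $c$. For $U=V_\theta+u\nabla V_\theta$,
$$J(\theta)=\frac{(c^\top v')^2}{2|v'|^2},\qquad \|TU-U\|_D^2=\|\delta_U-\delta_{V^\pi}\|^2=\tfrac12|c+uc'|^2.$$

**The constant in (9) is optimal.** Take $\Theta=[0,2\pi]$, $v=(\cos\theta,\sin\theta)$ and $c=v'$. Then $J=J_\rho=1/2$ everywhere, so there is no TD solution. Since $c\perp c'$, the right side of (9) and $B_\rho$ also equal $1/2$ everywhere. No parameter satisfies (9) with its right side multiplied by a constant below one. The same is true of Theorem 3(a) for small $\varepsilon$.

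**Gradient TD can violate (9) by any factor.** Take $\Theta=[0,2]$, $\kappa\in(0,1)$ and $\omega>8/\kappa^2$. Let
$$v=c=\theta\,(\cos\beta(\theta),\sin\beta(\theta)),\qquad \beta(\theta)=\int_0^\theta\frac{\kappa\sin\omega x}{x}\,dx.$$
This approximator is analytic, and $V_0=V^\pi$. With $\chi=\kappa\sin\omega\theta$ we have $v^\top v'=\theta$ and $|v'|^2=1+\chi^2$. In particular, the gradient covariance is nonsingular. Moreover,
$$J(\theta)=\frac{\theta^2}{2(1+\chi^2)},\qquad \min_{U\in\mathcal P(\theta)}\|TU-U\|_D^2=\chi^2J(\theta)\le\kappa^2J(\theta).$$
The minimum is attained at the feasible value $u=-\theta/(1+\chi^2)$.

The expected TD(0) update is $\theta/2$, which leads away from the solution. For GTD2 and TDC, note that
$$(\ln J)'=\frac2\theta-\frac{\kappa^2\omega\sin2\omega\theta}{1+\chi^2}.$$
Thus $J'<0$ at every $\theta\ge1/2$ with $\sin2\omega\theta=1$. These points are spaced $\pi/\omega<1/2$ apart. The limiting differential equation of both algorithms is projected gradient descent on $J$, and it cannot cross such a point from above. Started in $[1,2]$, it keeps $\theta>1/2$, and hence $J\ge1/16$, forever. It violates (9) by a factor of at least $1/\kappa^2$.

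In contrast, only $\theta=0$ satisfies (9). By Theorem 4, the general version of TD-CV converges almost surely to $V^\pi$.

**The constant in (10) is optimal.** We use two indistinguishable problems, in the manner of Amortila et al. (2023). Let $(o_t)$ be the stationary chain on $\{-1,1\}$ that keeps its sign with probability $(1+\gamma)/2$. In both problems sampling is on-policy, $\Theta=[-1,1]$, and $V_\theta=\theta o_t$.

In the first problem, the state is $(o_{t-1},o_t)$ and the reward is $o_{t-1}-\gamma o_t$. The discounted rewards telescope, so $V^\pi=o_{t-1}$. The best parameter is $\theta=\gamma$, with squared error $1-\gamma^2$. The parameter $\theta=0$ has squared error $1$.

In the second problem, the state is $o_t$. The reward is drawn, independently of the next state, from the conditional law of $o_{t-1}-\gamma o_t$ given $o_t$. This law has mean zero, so $V^\pi=0$.

By the Markov property, $(o_t,r,o_{t+1})$ has the same law in both problems. Consider any algorithm that, like ours, sees states only through $V_\theta$ and its derivatives. Its outputs have the same law in both problems. If it satisfies (10) with some finite constant in the second, its outputs converge to $0$ almost surely. In the first problem its constant is then at least $1/\sqrt{1-\gamma^2}$.

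## 7 Conclusions and future work

We have shown that, under A1 and A2, the error bounds of linear TD learning can be attained with any smooth approximator, relative to the tangent plane at the learned parameter. This takes polynomially many one-step transitions and only local optimization. It does not require a TD fixed point to exist.

The results have several limits. They compare with the tangent plane, which may be worse than the best member of the whole nonlinear class. Theorem 4 describes all limit points but does not show that there is only one. The on-policy bound concerns learning from single transitions: with complete returns, ordinary regression attains the constant one. Our polynomials have high degree, and we have not tested the algorithms empirically.

It remains open whether Theorem 3 can be achieved with a constant number of weight vectors. Extensions to dependent transitions and to control are also open.
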